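# HOW MANY COPULAS MUST BE AVERAGED? A SMOOTHNESS THRESHOLD AT ONE HALF

Claude

*Autonomous unpublished manuscript*

A model averaging estimator of a copula can be no more accurate than the best mixture of its candidates. Let $K$ be the smallest number of candidate copulas whose mixtures approximate every member of a smoothness class within $\varepsilon$, in Cramér–von Mises or Hellinger distance. We determine the order of $\log K$ in every fixed dimension. Smoothness $s\in(0,1]$ is measured by the mean squared local oscillation of the log density, so densities may vanish or be unbounded. Provided the radius of the class is not too small, there is a threshold at $s=1/2$. The number $K$ is polynomial in $1/\varepsilon$ above it, exponential in a power of $1/\varepsilon$ below it, and $\exp\{\Theta(\log^2(1/\varepsilon))\}$ at it. Nondegenerate Gaussian, Student's $t$, Clayton, and Gumbel copulas have smoothness at least $1/2$, and no tail dependent copula has more. The upper bounds come from a Birkhoff-type decomposition that uses one short list of components for all copulas of a given roughness. We also obtain the order of $\log K$ needed for uniformly root-$T$ consistent averaging of nonrandom candidates.

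## 1. INTRODUCTION

By Sklar's (1959) theorem, a joint distribution with continuous margins splits uniquely into those margins and a copula, that is, a distribution on the unit cube with uniform margins. A weighted average of copulas is again a copula. Hu (2006) used such mixtures to study the comovements of stock markets, and Cai and Wang (2014) selected their components by penalized likelihood. Liu, Long, Zhang, and Li (2019) chose the weights by cross-validation. For a fixed number $K$ of misspecified candidates, they showed that the resulting squared loss is asymptotically that of the best weights. They left the case $K\to\infty$ open.

Such a guarantee is useful only if the best mixture is close to the truth. As Liu et al. (2019) pointed out, empirical practice presumes that the candidate set is rich enough to cover the dependence patterns likely to arise. This article asks how large a candidate set must be for that presumption to hold.

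For ordinary densities in dimension $p$ the question is easy. The uniform distributions on the $m^p$ cells of a grid generate every histogram, so polynomially many candidates suffice at any positive smoothness. A copula cannot be localized in this way, because it must spread its mass evenly along every axis. Moreover, nonnegative weights cannot cancel the mass that a candidate puts in the wrong place.

Earlier work gives partial answers. Khaled and Kohn (2017) showed that mixtures of Archimedean copulas and mixtures of elliptical copulas are not dense, because they inherit exchangeability and radial symmetry, respectively. Their positive result uses components that are not copulas. Checkerboard and Bernstein copulas do approximate every copula (Kulpa, 1999; Sancetta and Satchell, 2004). For $p=2$, Birkhoff's (1946) theorem writes the checkerboard copulas of order $m$ as mixtures of $m!$ fixed ones; see Guillotte and Perron (2012). This route requires exponentially many candidates however smooth the target is. General results on polytopes with polynomially many vertices, such as Barvinok (2014), lose a factor of about the square root of the dimension, here $m^{p/2}$.

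We determine the order of $\log K$ for the best possible candidate set. It changes abruptly at smoothness $1/2$, whatever the dimension. The threshold matters for financial data because the usual tail dependent families lie exactly on it. They obey a simple gradient bound, and covering all copulas that obey such a bound to accuracy $T^{-1/2}$ takes $T^{\Theta(\log T)}$ candidates. The exponent $1/2$ has the same origin as in Bernstein's theorem on absolutely convergent Fourier series in one variable (Zygmund, 1959, Ch. VI). The main difficulty is to keep every candidate nonnegative, with exactly uniform margins, when the target density is bounded neither above nor away from zero.

Section 2 defines the problem and the classes. Section 3 states the main results, and Section 4 applies them to model averaging. Section 5 closes with open questions. All proofs are in the Appendix.

## 2. CANDIDATE SETS AND SMOOTHNESS CLASSES: A BRIEF INTRODUCTION

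Fix $p\ge2$. We use the same letter for a copula and its probability measure on $(0,1)^p$, and $|\cdot|$ is the maximum norm. Given candidates $C_1,\dots,C_K$, write

$$C_{\mathbf w}=\sum_{k=1}^Kw_kC_k,\qquad \mathbf w\in\mathcal W=\Big\{\mathbf w\in[0,1]^K:\sum_kw_k=1\Big\}.$$

We measure the distance to the true copula $C_0$ by

$$d_Q^2(C,C_0)=\int\{C(u)-C_0(u)\}^2\,dC_0(u)\qquad\text{or}\qquad d_H^2(C,C_0)=\int\big(\sqrt{dC}-\sqrt{dC_0}\big)^2 .$$

The first is the population version of the quadratic loss in Liu et al. (2019). The second is the squared Hellinger distance. They satisfy

$$d_Q(C,C_0)\le\|C-C_0\|_\infty\le\sup_B|C(B)-C_0(B)|\le d_H(C,C_0).\tag{1}$$

For a class $\mathcal F$ and $d\in\{d_Q,d_H\}$, let $K_d(\varepsilon,\mathcal F)$ be the smallest $K$ for which some copulas $C_1,\dots,C_K$ satisfy

$$\sup_{C_0\in\mathcal F}\ \min_{\mathbf w\in\mathcal W}\ d(C_{\mathbf w},C_0)\le\varepsilon .$$

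The candidates may be arbitrary copulas and need not belong to $\mathcal F$.

Hölder conditions on the density exclude most copulas used in finance, so we measure smoothness in relative terms and on average. Let $B(u,t)=\{v\in(0,1)^p:|v-u|<t\}$. If $C$ has a density $c$ on $B(u,t)$ that is bounded away from zero and infinity there, put

$$\omega(u,t)=\min\Big\{1,\ \log\frac{\operatorname{ess\,sup}_{B(u,t)}c}{\operatorname{ess\,inf}_{B(u,t)}c}\Big\}.$$

Otherwise put $\omega(u,t)=1$. For $0\le s\le1$, define

$$\Omega_C(t)=\int\omega(u,t)^2\,dC(u),\qquad \mathcal S(s,L)=\{C:\Omega_C(t)\le L^2t^{2s}\text{ for }0<t\le1\}.$$

This is an averaged modulus of smoothness in the spirit of Sendov and Popov (1988), applied to the log density. Norets and Pelenis (2012) used a related condition for normal mixtures. For $L\ge1$, the class $\mathcal S(0,L)$ contains every copula.

We also use a more concrete class. Let $\rho(u)=\min_a\min(u_a,1-u_a)$. Let $\mathcal G(\Lambda)$ consist of the copulas with a positive, locally Lipschitz density such that

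$$\sum_{a=1}^p|\partial_a\log c(u)|\le\frac{\Lambda}{\rho(u)}\quad\text{almost everywhere.}\tag{2}$$

Call a copula tail dependent if, possibly after reflecting coordinates, $\limsup_{t\to0}t^{-1}\Pr(U_a\le t,U_b\le t)>0$ for some $a\ne b$.

**PROPOSITION 1.**

*(i) The class $\mathcal G(\Lambda)$ is convex and invariant under reflections. It is contained in $\mathcal S(1/2,L)$ for $L^2=8p(1+2\Lambda)$.*

*(ii) Every Gaussian or Student's $t$ copula with a nonsingular correlation matrix, every Clayton copula with $\theta>0$, and every Gumbel copula with $\theta\ge1$ belongs to some $\mathcal G(\Lambda)$. Hence so does every finite mixture of these copulas and their rotations.*

*(iii) No tail dependent copula belongs to any $\mathcal S(s,L)$ with $s>1/2$.*

## 3. THEORETICAL RESULTS

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $p$ and the parameters of the class.

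**THEOREM 1.** *Let $0\le s\le1$ and $L\ge9\sqrt p$. Let $(d,r)=(d_Q,1+s)$ or, if $s>0$, let $(d,r)=(d_H,s)$. As $\varepsilon\to0$,*

$$\log K_d\{\varepsilon,\mathcal S(s,L)\}\asymp\begin{cases}\varepsilon^{-(1-2s)/r}\log(1/\varepsilon),&s<1/2,\\ \log^2(1/\varepsilon),&s=1/2,\\ \log(1/\varepsilon),&s>1/2.\end{cases}$$

*Moreover, for every $\Lambda\ge4$ and both distances,*

$$\log K_d\{\varepsilon,\mathcal G(\Lambda)\}\asymp\log^2(1/\varepsilon).$$

*The upper bounds hold for all positive $L$ and $\Lambda$.*

For comparison, take $p=2$, $s=1/2$, and $d=d_Q$. Checkerboard approximation followed by Birkhoff's theorem gives $\log K\lesssim\varepsilon^{-2/3}\log(1/\varepsilon)$, whereas the true order is $\log^2(1/\varepsilon)$. The lower bounds concern the worst case over a class. They do not say that any particular standard copula is hard to approximate.

All the upper bounds follow from one exact decomposition. For $m=2^n$, let $C^{(m)}$ be the checkerboard copula that spreads the $C$-mass of each cell of side $1/m$ uniformly over that cell. Define the roughness

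$$\mathcal E_n(C)=\sum_{j=0}^{n-1}2^j\,\Omega_C(2^{-j}).$$

**THEOREM 2.** *There is a constant $A_p$ with the following property. For all integers $n\ge1$ and all $E\ge1$, there is a set of at most $\exp(A_p\,nE)$ checkerboard copulas of order $m=2^n$ whose convex hull contains $C^{(m)}$ for every copula $C$ with $\mathcal E_n(C)\le E$.*

Every copula has $\mathcal E_n(C)\le m$, so in the worst case the bound has the same logarithmic order as Birkhoff's $m!$. Theorem 2 replaces the grid size $m$ by the roughness. On $\mathcal S(s,L)$ the roughness is $O(\log m)$ when $s=1/2$ and is bounded when $s>1/2$.

The proof first cuts the density into cubes and thin diagonal pieces, each described by $O(n)$ bits. It then thins these pieces at random, without bias, until $O(E)$ remain. Thinning disturbs the margins. To restore them without introducing bias, we draw two independent copies and let each correct the margins of the other.

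The threshold does not arise merely because densities may vanish or be unbounded. Let $\mathcal H(s,L,b)$ be the class of copulas whose densities satisfy $c\ge b$ and $|c(u)-c(v)|\le L|u-v|^s$.

**THEOREM 3.** *Let $L\ge1$ and $0<b\le1/2$. As $\varepsilon\to0$:*

*(i) $K_{d_H}\{\varepsilon,\mathcal H(s,L,b)\}\asymp\varepsilon^{-p/s}$ for $1/2<s\le1$;*

*(ii) $\log K_d\{\varepsilon,\mathcal H(1/2,L,b)\}\asymp\log^2(1/\varepsilon)$ for both distances.*

The count in (i) has the same order as the number of histogram cells. For these densities, therefore, requiring the components to be copulas costs only a constant factor. At $s=1/2$ it costs more than any power of $1/\varepsilon$.

## 4. IMPLICATIONS FOR MODEL AVERAGING

### 4.1. Candidates with Estimated Parameters

In practice the candidates are fitted members of parametric families. The next result covers every way of fitting them.

**COROLLARY 1.** *Suppose that, for every $\varepsilon\in(0,1)$, a family $\mathcal C$ of copulas contains an $\varepsilon$-net in the uniform norm with at most $(B/\varepsilon)^q$ elements, where $B,q\ge1$. Then there is $C_0\in\mathcal G(4)$ such that*

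$$d_Q(C,C_0)\ge e^{-Aq}$$

*for every finite mixture $C$ of members of $\mathcal C$. The constant $A$ depends only on $p$ and $B$.*

The assumption holds for any finite list of families that are Hölder continuous, in the uniform norm, in a bounded Euclidean parameter. No symmetry is assumed, and the number of mixture components is unrestricted.

### 4.2. The Candidate Set Needed for Root-T Consistency

Let $\mathcal F$ be one of the classes in Theorem 1, with $s=1/2$ if $\mathcal F=\mathcal G(\Lambda)$. For sample size $T$, put

$$\psi_T=\begin{cases}T^{(1-2s)/(2+2s)}\log T,&s<1/2,\\ \log^2T,&s=1/2,\\ \log T,&s>1/2.\end{cases}$$

Given a pilot estimator $\widetilde C$ and checkerboard candidates of order $m$, choose the weights by the linear program

$$\widehat{\mathbf w}\in\arg\min_{\mathbf w\in\mathcal W}\ \max_{u\in\{0,1/m,\dots,1\}^p}|C_{\mathbf w}(u)-\widetilde C(u)|.$$

**COROLLARY 2.** *(i) There is a nonrandom set of checkerboard candidates with $\log K\lesssim\psi_T$ such that, for every $C_0\in\mathcal F$ and every $\widetilde C$,*

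$$d_Q(C_{\widehat{\mathbf w}},C_0)\le T^{-1/2}+2\|\widetilde C-C_0\|_\infty .$$

*(ii) If nonrandom candidates and any data-driven weights in $\mathcal W$ achieve $\sup_{C_0\in\mathcal F}\mathrm E\,d_Q^2=O(1/T)$, then $\liminf_{T\to\infty}\psi_T^{-1}\log K>0$.*

For an i.i.d. sample with unknown continuous margins, the empirical copula has $\mathrm E\|\widetilde C-C_0\|_\infty^2=O(1/T)$ uniformly in $C_0$, by Kiefer's (1961) inequality. In that setting $\psi_T$ is the exact order of $\log K$ required. Part (i) is deterministic. It therefore also applies to residuals from the dynamic models of Chen and Fan (2006), whenever their empirical copula is root-$T$ consistent.

### 4.3. The Restriction on the Weights

The checkerboard copulas of order $m$ span an affine space of dimension less than $m^p$. Hence at most $m^p$ of them generate all the others if negative weights are allowed. By Lemma 1 below, $O(\varepsilon^{-p/r})$ candidates then suffice at every smoothness in Theorem 1, and the approximant is still a copula. The superpolynomial growth for $s\le1/2$ is thus caused by the restriction $w_k\ge0$.

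## 5. CONCLUSION

The number of candidates needed to cover the classes studied here is polynomial in the inverse accuracy exactly when the smoothness exceeds one half. The standard tail dependent copulas lie at the threshold, where the number is quasi-polynomial. The constant in Theorem 2 is large, and we do not claim that its candidate sets are practical. Sharp constants, a growing dimension, and losses that control the tail dependence coefficients themselves remain open.

## APPENDIX

### A.1. Notation and Preliminary Results

Let $m=2^n$, and index the open cells of side $1/m$ by $x\in\{1,\dots,m\}^p$. Cell boundaries are null sets for every copula. A function $F$ that is constant on cells is called an array. Its $a$th margin is

$$F_a(i)=m^{1-p}\sum_{x:x_a=i}F(x).$$

Checkerboard copulas correspond to the nonnegative arrays whose margins all equal one.

Fix a copula $C$, and let $\bar c$ be the array of $C^{(m)}$. For $0\le l\le n$, let $\omega_l(x)$ be the infimum of $\omega(u,2^l/m)$ over $u$ in cell $x$. For each such $u$, the ball $B(u,2^l/m)$ contains every cell $y$ with $|y-x|<2^l$. Writing $\operatorname{osc}$ for maximum minus minimum, we obtain

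$$\omega_l(x)<1\ \Longrightarrow\ \bar c>0\text{ and }\operatorname{osc}\log\bar c\le\omega_l(x)\text{ on }\{y:|y-x|<2^l\}.\tag{A.1}$$

Also, by definition,

$$m^{-p}\sum_x\bar c(x)\,\omega_l(x)^2\le\Omega_C(2^l/m).\tag{A.2}$$

**LEMMA 1.** *$d_H^2(C^{(m)},C)\le2\Omega_C(1/m)$ and $d_Q(C^{(m)},C)\le2p\,m^{-1}\Omega_C(1/m)^{1/2}$.*

**Proof.** Let $\pi_x$ be the mass of cell $x$. If $\omega_0(x)<1$, the ratio of the two densities on that cell lies between $e^{-\omega_0(x)}$ and $e^{\omega_0(x)}$. The cell then contributes at most $2\omega_0(x)^2\pi_x$ to $d_H^2$, and at most $2\omega_0(x)\pi_x$ to the total variation of $C-C^{(m)}$. Both bounds are trivial if $\omega_0(x)=1$. The first claim follows from (A.2).

Whole cells cancel in $C(u)-C^{(m)}(u)$. Hence, for $u$ in cell $y$,

$$|C(u)-C^{(m)}(u)|\le\sum_aR_a(y_a),\qquad R_a(i)=2\sum_{x:x_a=i}\omega_0(x)\pi_x .$$

Each slab $\{x_a=i\}$ has mass $1/m$, so $R_a(i)^2\le4m^{-1}\sum_{x:x_a=i}\omega_0(x)^2\pi_x$ by the Cauchy–Schwarz inequality. Thus $\int R_a^2\,dC\le4m^{-2}\Omega_C(1/m)$, and the second claim follows. ∎

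A difference of two copulas is $2p$-Lipschitz. If its uniform norm is $D$, its absolute value is at least $D/2$ on a subcube of side $D/(4p)$. Therefore

$$\|C-C_0\|_\infty\lesssim d_Q(C,C_0)^{2/(p+2)}\quad\text{if }C_0\text{ has a density at least }1/2.\tag{A.3}$$

### A.2. Proof of Theorem 2

We need two lemmas in one dimension. The first is an explicit version of a known property of random sign polytopes (Litvak, Pajor, Rudelson, and Tomczak-Jaegermann, 2005). Its proof combines the blocking idea of Montgomery-Smith (1990), hashing with limited independence (Alon, Babai, and Itai, 1986; Charikar, Chen, and Farach-Colton, 2004), and the fourth moment method (Berger, 1997).

**LEMMA 2.** *There is a symmetric set $\Psi\subset\{-1,1\}^m$ with at most $m^8$ elements such that every $v\in\mathbb R^m$ lies in $7\max(|v|,\|v\|_2/\sqrt n)\operatorname{conv}\Psi$.*

**Proof.** Let $R$ be the power of two with $n\le R<2n$, and identify $\{1,\dots,m\}$ with the field of $m$ elements. The first $\log_2R$ bits of a random polynomial of degree at most one give pairwise independent uniform labels $h(i)\in\{1,\dots,R\}$. The first bit of a random polynomial of degree at most three gives four-wise independent uniform signs $\chi(i)$. Let $\Psi$ consist of all vectors $i\mapsto\sigma_{h(i)}\chi(i)$ with $\sigma\in\{-1,1\}^R$. It is symmetric and has at most $m^62^R\le m^8$ elements.

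Suppose $|v|\le1$ and $\|v\|_2^2\le n$. By separation, it suffices to show that $\max_{\psi\in\Psi}\langle y,\psi\rangle\ge\langle y,v\rangle/7$ for every $y$. Write $y^{[b]}$ for the restriction of $y$ to $h^{-1}(b)$.

The sum $Z_b=\sum_{h(i)=b}y_i\chi(i)$ satisfies $\mathrm EZ_b^4\le3(\mathrm EZ_b^2)^2$. Hölder's inequality gives $\mathrm E|Z_b|\ge\|y^{[b]}\|_2/\sqrt3$. Maximizing over $\sigma$ and averaging over $\chi$, we find that for every $h$,

$$\max_{\psi\in\Psi}\langle y,\psi\rangle\ge3^{-1/2}\sum_b\|y^{[b]}\|_2 .$$

Call a label $b$ light if $\|v^{[b]}\|_2\le2$. For each $i$ we have $\mathrm E\|v^{[h(i)]}\|_2^2\le1+n/R\le2$, so $h(i)$ is light with probability at least $1/2$. For some $h$, therefore,

$$\tfrac12\sum_i|y_iv_i|\le\sum_{h(i)\text{ light}}|y_iv_i|\le2\sum_b\|y^{[b]}\|_2 .$$

Since $4\sqrt3<7$, the lemma follows. ∎

**LEMMA 3.** *There is a symmetric set $\Phi\subset\{-1,1\}^m$ with at most $m^{12}$ elements and the following property. Let $g$ be a function on $\{1,\dots,\ell\}$, where $\ell\le m$, and let $o_l(i)$ be its oscillation over the points at distance less than $2^l$ from $i$. If*

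$$|g|\le\beta\qquad\text{and}\qquad3\sum_{i=1}^{\ell}\sum_{l=1}^n2^{-l}o_l(i)^2\le\beta^2,$$

*then $g$ is the restriction of an element of $17\beta\operatorname{conv}\Phi$.*

**Proof.** For a dyadic interval $I\subset\{1,\dots,m\}$ with at least two points, let $H_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. A set $D$ *splits* $I$ if $I$ meets both $D$ and its complement. Let $\Phi$ consist of:

- the vectors $\sum_i\psi_iH_{I_{l,i}}$, where $1\le l\le n$, $\psi\in\Psi$, and $I_{l,i}$ is the $i$th dyadic interval of length $2^l$;
- the vectors $2\cdot1_D-1$, where $D$ splits at most $3n$ dyadic intervals.

The intervals split by $D$ form a rooted subtree. A set of the second kind is therefore determined by a depth-first list of at most $6n+1$ symbols "split", "inside", or "outside". Thus $\Phi$ has at most $nm^8+3^{6n+1}\le m^{12}$ elements. It is symmetric and contains the constants $\pm1$.

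Take $\beta=1$. Let $k$ be minimal with $2^k\ge\ell$, and extend $g$ to $\{1,\dots,2^k\}$ by repeating its last value. Let $\|\cdot\|_\Phi$ be the gauge of $\operatorname{conv}\Phi$ restricted to this interval. Sums over $I$ below run over its dyadic subintervals.

If $I\subset\{1,\dots,\ell\}$ has length $2^l$, then $(\operatorname{osc}_Ig)^2\le2^{-l}\sum_{i\in I}o_l(i)^2$. At most one other interval of that length has nonzero oscillation. The values of $g$ on it are taken among the last $\min(2^l,\ell)\ge2^{l-1}$ points of $\{1,\dots,\ell\}$, so its squared oscillation is at most $2^{1-l}\sum_io_l(i)^2$. Consequently,

$$\sum_I(\operatorname{osc}_Ig)^2\le1.\tag{A.4}$$

Call $I$ active if $\operatorname{osc}_Ig>1/n$. Let $g'$ replace $g$ by its mean on each maximal inactive dyadic interval. Then $g-g'=\sum_{I\text{ inactive}}\alpha_IH_I$, where $|\alpha_I|\le\operatorname{osc}_Ig\le1/n$. Let $\alpha^{(l)}$ collect the coefficients for length $2^l$, padded with zeros. Lemma 2, the Cauchy–Schwarz inequality, and (A.4) give

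$$\|g-g'\|_\Phi\le7\sum_{l=1}^k\Big(\frac1n+\frac{\|\alpha^{(l)}\|_2}{\sqrt n}\Big)\le14 .$$

Next, suppose a set $D$ splits $\tau(D)$ of the intervals $I$. Their midpoints are distinct. Cutting at every $n$th midpoint, from left to right, produces at most $1+\tau(D)/n$ intervals $J$. The set $D\cap J$ splits at most $n$ dyadic intervals inside $J$, and at most $2n$ that straddle an end of $J$. Hence $\|1_{D\cap J}\|_\Phi\le1$, and $\|1_D\|_\Phi\le1+\tau(D)/n$.

By (A.4),

$$\int\tau(\{g'>t\})\,dt=\sum_I\operatorname{osc}_Ig'\le\sum_{I\text{ active}}\operatorname{osc}_Ig\le n .$$

Now write $g'=\min g'+\int_{\min g'}^{\max g'}1_{\{g'>t\}}\,dt$. The range of integration has length at most one, again by (A.4). Thus $\|g'\|_\Phi\le3$ and $\|g\|_\Phi\le17$. ∎

We now prove the theorem. Put

$$\gamma=1/(p+1),\qquad\delta=\gamma/3,\qquad\eta=\delta/85 .$$

We use two kinds of nonzero arrays, which we call *atoms*:

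- a *block* is $(m/M)^{p-1}1_Q$, where $Q$ is a dyadic cube with $M$ cells per side;
- a *thread* is $m^{p-1}1_D$, where $D=\{x+(i-1)\mathbf 1:1\le i\le\ell,\ \phi_i=1\}$ lies in the grid, $\phi\in\Phi$, and $\mathbf 1=(1,\dots,1)$.

There are at most $m^{p+14}$ atoms, and all their margins are at most one. Fix $C$ with $\mathcal E_n(C)\le E$.

*Step 1: Decomposition into atoms.* Define

$$\zeta(x)=\sum_{l=1}^n2^{-l}\min\{\omega_l(x),\eta\}^2\le\eta^2 .$$

By (A.2),

$$m^{1-p}\sum_x\bar c(x)\zeta(x)\le\mathcal E_n(C)\le E.\tag{A.5}$$

Call a dyadic cube regular if $\bar c>0$ and $\operatorname{osc}\log\bar c\le\eta$ on it. The maximal regular cubes partition $\{\bar c>0\}$. For such a cube $Q$, with side $M$, put $c_Q=\min_Q\bar c$ and $h_Q=c_Q(M/m)^{p-1}$.

If $M=m$, then $h_Q\le1$. Otherwise the parent of $Q$ is not regular, so (A.1) gives $\zeta(x)\ge\eta^2/(2M)$ on $Q$. In that case $h_Q\le2\eta^{-2}m^{1-p}\sum_{x\in Q}\bar c(x)\zeta(x)$. By (A.5), $\sum_Qh_Q\le3E/\eta^2$.

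The cube $Q$ is the disjoint union of at most $pM^{p-1}$ diagonal runs $x,x+\mathbf 1,x+2\cdot\mathbf 1,\dots$. Cut each run into segments $S$, ending a segment as soon as the sum of $\zeta$ over it reaches $\eta^2$. Every segment has $\sum_S\zeta\le2\eta^2$, and $Q$ contains at most $pM^{p-1}+\eta^{-2}\sum_Q\zeta$ segments. Putting $h_S=c_Qm^{1-p}$, we obtain

$$H:=\sum_Qh_Q+\sum_Sh_S\le(3p+4)E/\eta^2.\tag{A.6}$$

On a segment $S\subset Q$, consider $g=\bar c/c_Q-1$. Since $e^\eta<2$, we have $|g|\le2\eta$. By (A.1) and regularity, $o_l\le2\min\{\omega_l(x),\eta\}$ at cell $x$. Lemma 3 therefore applies with $\beta=5\eta$, and $17\beta=\delta$. It gives probability weights $\lambda_\phi$ such that

$$\delta+g=2\delta\sum_\phi\lambda_\phi1_{\{\phi=1\}}\quad\text{on }S.$$

Because $\bar c=(1-\delta)c_Q+c_Q(\delta+g)$ on $S$, we have written $\bar c$ as a nonnegative combination of atoms. Each cube $Q$ contributes its block with coefficient $(1-\delta)h_Q$. Each segment $S$ contributes threads supported in $S$, with total coefficient at most $2\delta h_S$.

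*Step 2: Partitioning the axes.* Fix a coordinate $a$. Each $Q$ and each $S$ projects onto an interval of $\{1,\dots,m\}$. Place its weight $h_Q$ or $h_S$ on each of the two half-integers that bound this interval. Scan from left to right, and cut at a half-integer whenever the weight accumulated since the previous cut exceeds $\delta$. The result is a partition $\mathcal I_a$ into intervals, each with weight at most $\delta$ in its interior. The number of intervals is at most $1+2H/\delta$. By (A.6), this is at most an integer $N\lesssim E$ that does not depend on $C$.

For $I\in\mathcal I_a$, call an atom *flat on* $(a,I)$ if its value does not change when $x_a$ varies in $I$ and the other coordinates stay fixed. We claim that the atoms of Step 1 that are not flat on $(a,I)$ have total coefficient at most $\gamma$.

Cubes and segments whose projections end in the interior of $I$ contribute at most $\delta$. All other blocks are flat. The remaining nonflat threads come from segments whose projections contain $I$. For a fixed $i\in I$, these segments contain distinct cells of the slab $\{x_a=i\}$. Their weights $h_S$ therefore sum to at most $\bar c_a(i)=1$, and they contribute at most $2\delta$. The total is at most $3\delta=\gamma$, as claimed.

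*Step 3: Thinning.* Let $\mathcal I=(\mathcal I_1,\dots,\mathcal I_p)$ be any system of partitions into at most $N$ intervals each. Enumerate all atoms as $P_\alpha$. Consider the vectors $z\ge0$ for which $\mu=\sum_\alpha z_\alpha P_\alpha$ satisfies

$$\sum_{i\in I}\{\mu_a(i)-1\}=0,\qquad\sum_{\alpha\text{ not flat on }(a,I)}z_\alpha\le\gamma\qquad(1\le a\le p,\ I\in\mathcal I_a).\tag{A.7}$$

They form a bounded polytope that depends only on $\mathcal I$. After adding slack variables, it is defined by at most $2pN$ equations in at most $m^{p+14}+pm$ nonnegative variables. A vertex is determined by its support, which has at most $2pN$ elements. So there are $\exp\{O(nN)\}$ vertices. Let $\mathcal V(\mathcal I)$ be the set of corresponding arrays $\mu$.

There are at most $m^{pN}$ systems $\mathcal I$. By Steps 1 and 2, $\bar c\in\operatorname{conv}\mathcal V(\mathcal I)$ for one of them.

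*Step 4: Restoring the margins.* Let $\mu\in\mathcal V(\mathcal I)$, and fix a vertex $z$ that represents it. For $I\in\mathcal I_a$, let $F$ be the sum of $z_\alpha P_\alpha$ over the atoms that are flat on $(a,I)$. Its $a$th margin is a constant $k$ on $I$. By (A.7), $\mu_a$ lies in $[k,k+\gamma]$ on $I$ and has mean one there. Hence $k\ge1-\gamma$ and $|\mu_a-1|\le\gamma$.

Define an array $B^{\mu,a}$ by setting it equal to $F/k$ on each slab $\{x_a\in I\}$. It has three properties:

- $0\le B^{\mu,a}\le\mu/(1-\gamma)$;
- its $a$th margin equals one;
- it is constant in $x_a$ on each $I\in\mathcal I_a$.

For $\mu,\nu\in\mathcal V(\mathcal I)$, define

$$G^{\mu,\nu}(x)=\frac12\Big[\mu(x)+\nu(x)-\sum_a\{\nu_a(x_a)-1\}B^{\mu,a}(x)-\sum_a\{\mu_a(x_a)-1\}B^{\nu,a}(x)\Big].$$

Since $p\gamma/(1-\gamma)=1$, the two sums are at most $\mu$ and $\nu$, respectively. Thus $G^{\mu,\nu}\ge0$.

The array $(\nu_a-1)B^{\mu,a}$ has $a$th margin $\nu_a-1$. Its sum over $x_a$ vanishes by (A.7) and the third property, so its other margins are zero. The same holds with $\mu$ and $\nu$ interchanged. All margins of $G^{\mu,\nu}$ therefore equal one, and $G^{\mu,\nu}$ is a checkerboard copula.

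Take as candidates all the $G^{\mu,\nu}$, over all systems $\mathcal I$. This list does not depend on $C$ and has $\exp\{O(nE)\}$ elements. Given $C$, draw $\mu$ and $\nu$ independently from a distribution on the appropriate $\mathcal V(\mathcal I)$ with mean $\bar c$. By independence,

$$\mathrm E\{(\nu_a-1)B^{\mu,a}\}=(\bar c_a-1)\,\mathrm EB^{\mu,a}=0,$$

and likewise with $\mu$ and $\nu$ interchanged. Hence $\mathrm EG^{\mu,\nu}=\bar c$, which proves Theorem 2. ∎

### A.3. Proof of Theorem 1

*Upper bounds.* By Lemma 1, there is a power of two $m=2^n\asymp\varepsilon^{-1/r}$ such that $d(C^{(m)},C)\le\varepsilon$ throughout $\mathcal S(s,L)$. On this class,

$$\mathcal E_n(C)\le L^2\sum_{j<n}2^{j(1-2s)} .$$

The right side has order $m^{1-2s}$, $n$, or $1$ in the three cases. Theorem 2 gives the upper bounds, and Proposition 1(i) extends the middle one to $\mathcal G(\Lambda)$.

*Lower bound for $s<1/2$.* Let $m$ be large, $N=\lfloor m^{1-2s}/2\rfloor$, and $\theta=N/m$. For a permutation $\pi$ of $\{1,\dots,N\}$, let $Q_i$ be the cell $(i,\pi(i),\dots,\pi(i))$, and put $D_\pi=\bigcup_iQ_i$. Let the copula $C_\pi$ spread mass $1/m$ uniformly on each $Q_i$ and mass $1-\theta$ uniformly on $(\theta,1)^p$.

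On the support of $C_\pi$, we have $\omega(u,t)=0$ whenever $B(u,t)$ stays inside one of these cubes. Hence

$$\Omega_{C_\pi}(t)\le pt+\theta\min(1,2pmt)\le2p\,t^{2s},$$

and $C_\pi\in\mathcal S(s,L)$.

Put $\kappa=3^{-p}/2$. We claim that a copula $C$ satisfies $C(D_\pi)\ge\kappa\theta$ if

$$d_H(C,C_\pi)\le\sqrt\theta/2\qquad\text{or}\qquad d_Q(C,C_\pi)\le6^{-p}\sqrt\theta/(2m).\tag{A.8}$$

In the first case this follows from $|C(D_\pi)^{1/2}-\theta^{1/2}|\le d_H$. In the second, consider the box spanned by two independent uniform points of $Q_i$. Its expected $C_\pi$-mass is $3^{-p}/m$. Each of its $2^p$ corners, labeled by which point supplies each coordinate, is uniform on $Q_i$. Inclusion–exclusion gives

$$C(Q_i)\ge3^{-p}/m-2^pm\int_{Q_i}|C(u)-C_\pi(u)|\,dC_\pi(u).$$

Summing over $i$ yields $C(D_\pi)\ge3^{-p}\theta-2^pm\sqrt\theta\,d_Q\ge\kappa\theta$.

Choose $m\asymp\varepsilon^{-1/r}$ so that accuracy $\varepsilon$ implies (A.8). Then, for every $\pi$, some candidate has $C_k(D_\pi)\ge\kappa\theta$.

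Fix a candidate, and let $q_{ij}$ be $m$ times its mass on cell $(i,j,\dots,j)$. The rows of this matrix sum to at most one, so each has at most $2/\kappa$ entries of size at least $\kappa/2$. If $\sum_iq_{i\pi(i)}\ge\kappa N$, then $\pi$ selects such an entry in at least $R=\lceil\kappa N/2\rceil$ rows. The proportion of permutations that do so is at most

$$\binom NR(2/\kappa)^R\frac{(N-R)!}{N!}=\frac{(2/\kappa)^R}{R!}.$$

Thus $K\ge R!\,(\kappa/2)^R$, and $\log K\gtrsim N\log N\asymp\varepsilon^{-(1-2s)/r}\log(1/\varepsilon)$.

*Lower bound for $s=1/2$.* Proposition 1(i) gives $\mathcal G(4)\subset\mathcal S(1/2,9\sqrt p)$. By (1), it suffices to treat $\mathcal G(4)$ and $d_Q$.

Let $J$ be a large integer and $R=2^J$. Let $j$ range over $2J+1,\dots,3J$. Put

$$f(t)=\frac{t}{(1+t)^3},\qquad f_j(t)=f(2^jt),\qquad\bar f_j=\int_0^1f_j\le2^{-j-1}.$$

For $y=(y_j)\in\{1,\dots,R\}^J$, let $b_j$ be the symmetric triangular density on $W_j=((y_j-1)/R,y_j/R)$. Then $b_j\le2R$ and $|b_j'|\le4R^2$. Define

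$$c_y(u)=1+\frac1{10}\sum_j\{f_j(u_1)-\bar f_j\}\{b_j(u_2)-1\}.$$

Its margins are uniform. From $f(t)\le\min(t,1/t)$ we get $\sum_jf_j\le4$. Also $\sum_j\bar f_jb_j\le1$. Therefore

$$c_y\ge\frac12+\frac1{10}\sum_jf_jb_j.\tag{A.9}$$

Using $|tf'(t)|\le2f(t)$, $f_j(t)\le2^{-j}/t$, and (A.9), we obtain

$$|\partial_1c_y|\le\frac{2}{10u_1}\sum_jf_j(b_j+1)\le\frac{2c_y}{u_1},\qquad|\partial_2c_y|\le\frac{4R^2}{10}\sum_j(f_j+\bar f_j)\le\frac{0.6}{u_1}\le\frac{2c_y}{u_1}.$$

So $c_y$ is the density of a copula $C_y\in\mathcal G(4)$.

Consider the linear functional

$$\Gamma_y(C)=\sum_j2^j\,C\{2^{-j}<u_1\le2^{1-j},\ u_2\in W_j\}.$$

By (A.9), $\Gamma_y(C_y)\ge(J/10)\int_1^2f=7J/720$. Moreover,

$$|\Gamma_y(C)-\Gamma_y(C_y)|\le4J\,2^{3J}\|C-C_y\|_\infty .$$

By (A.3), we can choose $J\asymp\log(1/\varepsilon)$ so that $d_Q(C,C_y)\le\varepsilon$ implies $\|C-C_y\|_\infty\le2^{-3J}/1000$. Then, for every $y$, some candidate has $\Gamma_y(C_k)\ge J/200$.

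Fix a candidate and draw $y$ uniformly. The $J$ terms $X_j$ of $\Gamma_y(C_k)$ are independent. Because the first margin of $C_k$ is uniform, they lie in $[0,1]$ and have mean $1/R$. By convexity, $\mathrm ER^{X_j}\le2$, so

$$\Pr\{\Gamma_y(C_k)\ge J/200\}\le2^JR^{-J/200}.$$

A union bound gives $K\ge2^{J^2/200-J}$. Hence $\log K\gtrsim\log^2(1/\varepsilon)$.

*Lower bound for $s>1/2$.* This is a standard dimension argument. Given $K$ candidates, let $M=\lceil(2K)^{1/p}\rceil$. For each cell $x$ of side $1/M$, let $\Theta_x(u)=\prod_a\sin(2\pi Mu_a)$ on that cell and zero elsewhere.

Consider the vectors $y\in[-1,1]^{M^p}$ for which $F=\sum_xy_x\operatorname{sign}\Theta_x$ integrates to zero under every candidate. They form a nonempty polytope cut out of the cube by $K$ equations. Take a vertex $y$. At least $M^p-K\ge M^p/2$ of its coordinates equal $\pm1$. Let $C_0$ have density

$$1+(2\pi p)^{-1}M^{-s}\sum_x\operatorname{sign}(y_x)\,\Theta_x .$$

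Then $C_0\in\mathcal H(s,1,1/2)\subset\mathcal S(s,4)$, and $\int F\,d(C_0-C_{\mathbf w})\gtrsim M^{-s}$ for every $\mathbf w$. Since $|F|\le1$, (1) gives

$$d_H(C_{\mathbf w},C_0)\gtrsim K^{-s/p}.\tag{A.10}$$

The function $F$ is constant on each of $(2M)^p$ boxes, so also $\|C_{\mathbf w}-C_0\|_\infty\gtrsim M^{-s-p}$. By (A.3), $d_Q$ is at least a constant times a fixed negative power of $K$. Thus $\log K\gtrsim\log(1/\varepsilon)$ for both distances. ∎

### A.4. Proof of Theorem 3

Note that $\mathcal H(s,L,b)\subset\mathcal S(s,2L/b)$.

*Part (i).* The lower bound is (A.10). For the upper bound, let $c^j$ be the density of $C^{(2^j)}$. The difference $\Delta_j=c^j-c^{j-1}$ has zero margins, and $|\Delta_j|\le2L2^{-js}$.

Put $M=2^j$. Split the grid of order $M$ into the $M^{p-1}$ cyclic diagonals $D_z=\{(i,i+z_2,\dots,i+z_p)\bmod M\}$. For each row $\chi$ of an $M\times M$ Hadamard matrix, consider the arrays

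$$F=M^{p-1}\{1\pm\chi(x_1)\}1_{D_z}.$$

There are $2M^p$ of them, and their margins lie in $[0,2]$. Expand $\Delta_j$ on each diagonal in the rows $\chi$. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute coefficients sum to at most $\sqrt M\max|\Delta_j|\le t_j$, where $t_j=2L2^{j(1/2-s)}$. Hence $1+\Delta_j/t_j$ is a convex combination of the arrays $F$.

Define $\Pi F=F-\sum_aF_a+(p-1)\int F$. This linear map produces zero margins, annihilates constants, and fixes $\Delta_j$. For the arrays above, $\Pi F\ge-2p$, so $1+\Pi F/(2p)$ is a copula density. It follows that $1+\Delta_j/(2pt_j)$ is a mixture of $2M^p$ fixed copulas.

Since $s>1/2$, we can fix $j_0$ with $\sum_{j>j_0}2pt_j\le b$. With $\tau=\sum_{j_0<j\le n}2pt_j$,

$$c^n=(c^{j_0}-\tau)+\sum_{j_0<j\le n}2pt_j\Big(1+\frac{\Delta_j}{2pt_j}\Big).$$

The first term is $1-\tau$ times a checkerboard copula of order $2^{j_0}$, and these copulas form a fixed polytope. Thus $O(2^{np})$ candidates generate every $c^n$. By Lemma 1, it suffices to take $2^n\asymp\varepsilon^{-1/s}$.

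*Part (ii).* The upper bound follows from Theorem 1. For the lower bound we use the usual comparison of Rademacher averages.

Let $\varphi(t)=\sin(2\pi t)1_{[0,1]}(t)$ and $\varphi_{ji}(t)=\varphi(2^jt-i)$, for $0\le j<J$ and $0\le i<2^j$. For independent uniform signs $\xi_{ji}$, put

$$g=\sum_{j,i}2^{-j/2}\xi_{ji}\varphi_{ji},\qquad F=\sum_{j,i}2^{j/2}\xi_{ji}\operatorname{sign}\varphi_{ji}.$$

We have $|g|\le4$ and $|g(t+h)-g(t)|\le\sum_j2^{-j/2}\min(2,2\pi2^j|h|)\lesssim|h|^{1/2}$. For a small absolute constant $\kappa>0$, therefore, $1+\kappa g(u_1)\varphi(u_2)$ is the density of a copula $C_\xi\in\mathcal H(1/2,1,1/2)$.

Put $\Gamma_\xi(C)=\int F(u_1)\operatorname{sign}\varphi(u_2)\,dC$. Then $\mathrm E\Gamma_\xi(C_\xi)=\kappa J(2/\pi)^2$. For a fixed candidate, $\Gamma_\xi(C_k)=\int_0^1Fg_k$, where $g_k$ is the conditional mean of $\operatorname{sign}\varphi(U_2)$ given $U_1$, so that $|g_k|\le1$.

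The functions $2^{j/2}\operatorname{sign}\varphi_{ji}$ are orthonormal. By Bessel's inequality, $\Gamma_\xi(C_k)$ is a Rademacher sum with variance at most one. Hence $\mathrm E\max_k\Gamma_\xi(C_k)\le\sqrt{2\log K}$.

Finally, $|\Gamma_\xi(C)-\Gamma_\xi(C_\xi)|\lesssim4^J\|C-C_\xi\|_\infty$. If the candidates achieve accuracy $\varepsilon$, then (1) and (A.3) give

$$J\lesssim\sqrt{\log K}+4^J\varepsilon^{2/(p+2)}.$$

Taking the largest $J$ for which the last term is at most one yields $\log K\gtrsim\log^2(1/\varepsilon)$. ∎

### A.5. Proof of Proposition 1

*Part (i).* Condition (2) says that $\sum_a|\partial_ac|\le\Lambda c/\rho$, which is preserved by mixtures and reflections. If $\rho(u)\ge2t$, the oscillation of $\log c$ on $B(u,t)$ is at most $4\Lambda t/\rho(u)$. In all cases, then,

$$\omega(u,t)\le\min\{1,(2+4\Lambda)t/\rho(u)\}.$$

Uniform margins give $C\{\rho\le v\}\le2pv$. Hence

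$$\Omega_C(t)\le\int_0^12p(2+4\Lambda)\,t\,y^{-1/2}\,dy=8p(1+2\Lambda)t .$$

*Part (ii).* Here constants may depend on the parameters of the copula.

For the Gaussian copula, let $x_a$ be the normal quantile of $u_a$, and let $f$ be the standard normal density. Up to a constant, $\log c$ is a quadratic form in $x$. Thus $|\partial_a\log c|\lesssim|x|/f(x_a)\le|x|/f(|x|)\le1/\rho(u)$, by Mills' inequality.

For the $t$ copula, let $x_a$ be the $t$ quantile and $f$ the $t$ density. Direct differentiation gives $|\partial\log c/\partial x_a|\lesssim1/(1+|x_a|)$. The bound follows from $(1+|x_a|)f(x_a)\gtrsim\min(u_a,1-u_a)$.

For the Clayton copula,

$$\partial_a\log c=-\frac{1+\theta}{u_a}+\frac{(1+p\theta)u_a^{-\theta-1}}{\sum_bu_b^{-\theta}-p+1},$$

and the last denominator is at least $u_a^{-\theta}$.

For the Gumbel copula, put $x_a=-\log u_a$ and $S=(\sum_ax_a^\theta)^{1/\theta}$. Then

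$$c=e^{-S}S^{-p\theta}P_p(S)\prod_ax_a^{\theta-1}e^{x_a},$$

where $P_0=1$ and $P_{k+1}(S)=(S+k\theta)P_k(S)-SP_k'(S)$. By induction, $P_k$ has degree $k$ and nonnegative coefficients, so $0\le SP_p'/P_p\le p$. Also $0\le\partial S/\partial x_a\le1$ and $\partial\log S/\partial x_a\le1/x_a$. Since $x_a\ge1-u_a$, we get $|\partial_a\log c|\lesssim(1+1/x_a)/u_a\lesssim1/\rho(u)$.

*Part (iii).* After reflecting and relabeling, there are $\lambda>0$ and arbitrarily small $t$ with $C\{u_1\le t,u_2\le t\}\ge\lambda t$. Fix an integer $R\ge2e/\lambda$, take such a $t<1/R$, and let

$$D=\{u:u_1\le t,\ u_2\le t,\ \omega(u,Rt)<1\}.$$

Translate $D$ in the second coordinate by $0,t,\dots,(R-1)t$. By the definition of $\omega$, each translate has mass at least $C(D)/e$. The translates are disjoint and lie in $\{u_1\le t\}$, which has mass $t$. Hence $C(D)\le et/R\le\lambda t/2$, and $\Omega_C(Rt)\ge\lambda t/2$. This rules out $\Omega_C(t)=O(t^{2s})$ for $s>1/2$. ∎

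### A.6. Proofs of Corollaries 1 and 2

*Corollary 1.* Suppose that every $C_0\in\mathcal G(4)$ is within $\varepsilon$, in $d_Q$, of a finite mixture from $\mathcal C$. Replacing the components by members of an $\varepsilon$-net shows that $K_{d_Q}\{2\varepsilon,\mathcal G(4)\}\le(B/\varepsilon)^q$. For small $\varepsilon$, Theorem 1 then gives $\log^2(1/\varepsilon)\lesssim q\log(B/\varepsilon)$. This fails at $\varepsilon=e^{-Aq}$ when $A$ is large enough in terms of $p$ and $B$. ∎

*Corollary 2.* Use the candidates from the upper bound of Theorem 1, with $d=d_Q$ and $\varepsilon=T^{-1/2}$. Their convex hull contains $C_0^{(m)}$, which agrees with $C_0$ at the grid points. By the definition of $\widehat{\mathbf w}$, we have

$$|C_{\widehat{\mathbf w}}-C_0^{(m)}|\le2\|\widetilde C-C_0\|_\infty$$

at those points. The difference is multilinear on each cell, so the bound holds everywhere. Since $d_Q(C_0^{(m)},C_0)\le T^{-1/2}$, part (i) follows.

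For (ii), the loss of any weights is at least $\min_{\mathbf w}d_Q(C_{\mathbf w},C_0)$. A uniform risk bound $B/T$ therefore forces $K\ge K_{d_Q}(\sqrt{B/T},\mathcal F)$, and Theorem 1 applies. ∎
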